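\documentclass[review]{elsarticle}

\usepackage{amsmath,amsfonts,amsthm,latexsym}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corr}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem*{lemA}{Lemma A}

\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{df}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\begin{document}

\begin{frontmatter}

\title{Positive stabilizability by time-varying feedback\\
determines the hull of a recurrent time scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

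\begin{abstract}
Positive stabilizability of a linear system by a constant gain depends on the time scale only through the supremum of its graininess. We show that with bounded time-varying gains it depends on the whole pattern of the time scale. Two recurrent time scales with bounded graininess have the same positively stabilizable systems, of all dimensions and with any number of inputs, if and only if each is a limit of translates of the other. For two discrete periodic time scales, every system positively stabilizable on the second is so on the first if and only if they are translates or no step of the first exceeds any step of the second.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A feedback that stabilizes a positive system should keep its state nonnegative. On a time scale this requirement involves the graininess: the longer the coming step, the smaller the rate at which a state variable may be drained. It is then natural to ask which time scales are better than others for positive stabilization, and whether a time scale can be recognized from the systems that can be positively stabilized on it.

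For constant gains the answer is contained in \cite{Bar}, which builds on \cite{DKSW}. It is proved there that, on all time scales with bounded graininess, uniform exponential stability of a positive time-invariant system is decided by the same test on the characteristic polynomial. So a single number, the supremum of the graininess, tells everything about the time scale, and adding points to a time scale never does harm.

On a nonhomogeneous time scale, however, there is no reason to keep the gain constant. Time-varying gains on time scales were constructed in \cite{JDGM}, without the positivity requirement. For positive systems, gains can be designed by linear programming: constant ones in \cite{AT}, periodic ones for discrete-time periodic systems in \cite{AN}, and clock-dependent ones for impulsive and switched systems in \cite{Briat}. These works give criteria for one system at a time. To our knowledge, the classes of systems that are positively stabilizable by time-varying gains on different time scales have not been compared.

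We show that these classes behave in the opposite way to those for constant gains. Our time scales are unbounded in both directions and have bounded graininess. The hull of a time scale is the closure of the set of its translates. If two time scales have disjoint hulls, then some time-invariant system, positive on both, is positively stabilizable on exactly one of them (Theorem~\ref{thMain}). The time scales may contain isolated points, intervals or Cantor sets. It follows that the class of positively stabilizable systems determines the hull of a recurrent time scale, and determines a periodic time scale up to translation. We also characterize the time scales on which constant gains always suffice.

For discrete periodic time scales we find all inclusions between the classes (Theorem~\ref{thOrder}). Apart from translation, an inclusion occurs only when the longest step of one time scale is at most the shortest step of the other. In particular, adding points may destroy positive stabilizability. Both theorems concern systems with any number of inputs, and we show that they fail for single-input systems.

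\section{Preliminaries}

The facts from the calculus on time scales that we need are gathered in Appendix. Every time scale $\T$ is assumed to be unbounded below and above, with $\bar\mu_\T:=\sup\mu_\T<+\infty$. We set $\underline\mu_\T:=\inf\mu_\T$ and, for any real $s$,
\[ \fl{s}:=\max\{t\in\T:t\le s\},\qquad \sigma(s):=\inf\{t\in\T:t>s\}. \]
The time scale appears as a subscript when needed. We write $f^\sigma=f\circ\sigma$ and $a_+=\max\{a,0\}$. Inequalities between matrices are entrywise.

For a bounded measurable matrix function $F$ on $\T$, let $\Phi_F(t,t_0)$, $t\ge t_0$, be the transition matrix of
\begin{equation}\label{eF}
x^\Delta=F(t)x.
\end{equation}
For a scalar coefficient $r$ we write $e_r(t,t_0)$. System \eqref{eF} is \emph{positive} if $\Phi_F(t,t_0)\ge0$ for all $t\geq t_0$. It is \emph{uniformly exponentially stable} if there are $C,\alpha>0$ with $\|\Phi_F(t,t_0)\|\le Ce^{-\alpha(t-t_0)}$ for all $t\ge t_0$.

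Fix $H>0$ that bounds the graininess of the time scales to be compared, and let $\Omega$ be the set of all time scales $\omega$ with $\bar\mu_\omega\le H$. We say that $\omega_n\to\omega$ if $\operatorname{dist}(\cdot,\omega_n)\to\operatorname{dist}(\cdot,\omega)$ locally uniformly. This is the Fell topology (see \cite{EH}). It makes $\Omega$ a compact metrizable space, on which the translations $\omega\mapsto\omega-s$ form a continuous flow.

\begin{df}
The \emph{hull} $\cH(\T)$ is the closure of $\{\T-s:s\in\R\}$. The time scale $\T$ is \emph{recurrent} if $\cH(\omega)=\cH(\T)$ for every $\omega\in\cH(\T)$.
\end{df}

This is recurrence in the sense of Birkhoff. It holds, for example, if $\operatorname{dist}(\cdot,\T)$ is almost periodic. The hull of a periodic time scale consists of its translates. Hulls of recurrent time scales are either equal or disjoint.

\section{Positive systems and time-varying feedback}

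Consider the control system with constant matrices
\begin{equation}\label{sys}
x^\Delta=Ax+Bu,\qquad x(t)\in\R^n,\ u(t)\in\R^m.
\end{equation}
It is \emph{positive} if nonnegative initial states and controls give nonnegative trajectories. Recall that a matrix is \emph{Metzler} if its off-diagonal entries are nonnegative.

\begin{theorem}[\cite{DKSW,Bar}]\label{thKnown}
System \eqref{sys} is positive on $\T$ if and only if $A$ is Metzler, $I+\bar\mu_\T A\ge0$ and $B\ge0$. A positive system $x^\Delta=Ax$ is uniformly exponentially stable if and only if all coefficients of the characteristic polynomial of $A$ are positive or, equivalently, $A$ is Hurwitz.
\end{theorem}

We need the usual time-varying version of the first statement.

\begin{prop}\label{pPos}
System \eqref{eF} is positive if and only if, for almost every $t$, $F(t)$ is Metzler and $I+\mu(t)F(t)\ge0$. In this case, the transition matrix of a principal submatrix of $F$ is nonnegative and does not exceed the corresponding block of $\Phi_F$.
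\end{prop}

\begin{proof}
Necessity. At a right-scattered $t$ we have $\Phi_F(\sigma(t),t)=I+\mu(t)F(t)$. At a right-dense Lebesgue point $t$ of $F(\fl{\cdot})$ we have $\Phi_F(t',t)=I+(t'-t)F(t)+o(t'-t)$.

Sufficiency. Solve by successive approximations the equations
\[ x_i(t)=e_{F_{ii}}(t,t_0)x_i(t_0)+\int_{t_0}^t e_{F_{ii}}(t,\sigma(s))\sum_{j\ne i}F_{ij}(s)x_j(s)\,\Delta s . \]
All the kernels are nonnegative. So for $x(t_0)\ge0$ the solution is nonnegative and nondecreasing in the off-diagonal entries of $F$. Replacing some of these entries by zero gives the last claim.
\end{proof}

\begin{df}
A bounded measurable $K:\T\to\R^{m\times n}$ is a \emph{positively stabilizing gain} for \eqref{sys} if $x^\Delta=(A+BK(t))x$ is positive and uniformly exponentially stable. By $\cP(\T)$ we denote the set of pairs $(A,B)$, of all sizes, that are positive on $\T$ and have such a gain. By $\cP_c(\T)$ we denote the subset for which the gain can be chosen constant.
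\end{df}

As in \cite{Bar}, the gain may have negative entries. Positive stabilizability in the sense of \cite{Bar} is membership in $\cP_c(\T)$. By Theorem~\ref{thKnown}, this set depends only on $\bar\mu_\T$.

\begin{ex}\label{ex1}
Let $A=\left(\begin{smallmatrix}0&3\\1&0\end{smallmatrix}\right)$ and $B=\left(\begin{smallmatrix}1\\1\end{smallmatrix}\right)$. At a step of length $h\ge1$, positivity means that both entries of $K$ are at least $-1/h$. So the least possible value of $I+h(A+BK)$ is
\[ P_h=\begin{pmatrix}0&3h-1\\h-1&0\end{pmatrix}. \]
Here $P_1^2=0$, $P_2P_1=\operatorname{diag}(0,2)$, and $P_3P_2P_1$ is nilpotent. Hence there is no positively stabilizing gain on $\{0,1,3,4\}+6\Z$, whose steps are $1,2,1,2$. There is one on $\{0,1,2,4\}+6\Z$, which has the same steps in another order. There is also one on the coarser time scale $\{0,1,3\}+6\Z$.
\end{ex}

We now give two sources of inclusions between the sets $\cP(\T)$.

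\begin{prop}\label{pHull}
If $\omega\in\cH(\T)$, then $\cP(\T)\subset\cP(\omega)$.
\end{prop}

\begin{proof}
Let $(A,B)\in\cP(\T)$, with a gain $K$, and let $\T-s_n\to\omega$. The pair is positive on $\omega$, as $\bar\mu_\omega\le\bar\mu_\T$. A subsequence of $K(\fl{\cdot+s_n}_\T)$ converges weakly-$*$ in $L^\infty(\R)$. Lemma~A in Appendix then gives a bounded gain on $\omega$ whose closed-loop transition matrices are limits of those on $\T-s_n$. Nonnegativity and the exponential estimate pass to the limit.
\end{proof}

\begin{prop}\label{pAver}
If $\bar\mu_{\T_1}\le\underline\mu_{\T_2}$, then $\cP(\T_2)\subset\cP_c(\T_1)$.
\end{prop}

\begin{proof}
We average the variables used in \cite{AT}. Let $(A,B)\in\cP(\T_2)$, with a gain $K$, and let $F=A+BK$. The solution of $x^\Delta=Fx+\mathbf 1$, $x(t_0)=\mathbf 1:=(1,\dots,1)^T$, is nonnegative and bounded. For $t>t_0$ put $\bar x=\int_{t_0}^t x\,\Delta s>0$, and let $\bar K$ have the columns
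\[ \bar K_j=\frac1{\bar x_j}\int_{t_0}^tK_j(s)x_j(s)\,\Delta s . \]
Each column of $\bar F=A+B\bar K$ is a weighted mean of the same column of $F$. So $\bar F$ is Metzler and $I+\underline\mu_{\T_2}\bar F\ge0$. Moreover,
\[ \bar F\bar x=x(t)-x(t_0)-(t-t_0)\mathbf 1<0 \]
for large $t$. A Metzler matrix that maps a positive vector to a negative one is Hurwitz \cite{FR}. It remains to apply Theorem~\ref{thKnown} on $\T_1$.
\end{proof}

Linear constraints on the gain can be built into a positive system.

\begin{prop}\label{pConstr}
Let $A+I/H$, $B$, $C$, $D$ be nonnegative and let $\T\in\Omega$. The positive system
\[ x^\Delta=Ax+Bu,\qquad z^\Delta=-z/H+Cx+Du \]
belongs to $\cP(\T)$ if and only if $(A,B)$ has a positively stabilizing gain $K$ on $\T$ with $C+DK(t)\ge0$ almost everywhere.
\end{prop}

\begin{proof}
Necessity. Let $u=Kx+Lz$ be positively stabilizing. Then $C+DK$ is an off-diagonal block of the closed-loop matrix and $A+BK$ is a principal block, so Proposition~\ref{pPos} applies.

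Sufficiency. The feedback $u=Kx$ gives a positive block triangular system whose diagonal blocks are uniformly exponentially stable.
\end{proof}

\section{Recovering the time scale}

We introduce a family of numerical invariants of a time scale. First we show that they can be read from $\cP(\T)$, and then that they separate disjoint hulls.

For $0<\theta\le H$ let $\ell=\max\{\mu,\theta\}$ and $a=1/\ell$. Then $1-\mu a\ge0$ and $a\ge1/H$, so $e_{-a}(s,t)a(s)\Delta s$ is a probability measure on $\T\cap[t,\infty)$. For $\tau\ge0$ and a bounded measurable function $f$ on $\T$ define
\begin{equation}\label{eQ}
(Q_{\theta,\tau}f)(t):=\int_t^\infty e_{-a}(s,t)\,a(s)\,(\ell(s)-\tau)_+\,f(\sigma(s))\,\Delta s .
\end{equation}
The operator $Q_{\theta,\tau}$ preserves nonnegativity and has norm at most $H$ in the supremum norm. Also $Q_{\theta,0}1\ge\theta$. For $q=Q_{\theta,\tau}f$ and $t\le t'$ in $\T$,
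\[ q(t)=\int_t^{t'}e_{-a}(s,t)(1-\tau a(s))_+f(\sigma(s))\,\Delta s+e_{-a}(t',t)q(t'). \]
Hence $q$ is Lipschitz and, almost everywhere,
\begin{equation}\label{eq}
q^\Delta=aq^\sigma-(1-\tau a)_+f^\sigma .
\end{equation}

\begin{df}
A \emph{probe} $f$ is a finite linear combination, with positive coefficients, of expressions $Q_{\theta_1,\tau_1}\cdots Q_{\theta_k,\tau_k}1$, $k\ge1$. It defines a function $f_\T$ on each $\T\in\Omega$. Its \emph{upper mean} is
\[ \beta_\T(f):=\lim_{L\to\infty}\ \sup_{s_0\in\R}\ \frac1L\int_{s_0}^{s_0+L}f_\T(\sigma(s))\,ds . \]
\end{df}

The limit exists by subadditivity.

\begin{prop}\label{pReal}
Let $\T_1,\T_2\in\Omega$ and $\beta_{\T_1}(f)<\beta_{\T_2}(f)$ for some probe $f$. Then $\cP(\T_1)\setminus\cP(\T_2)$ contains a system that is positive on every time scale in $\Omega$. Its gain on $\T_1$ may be chosen as a continuous function of $\mu(t)$.
\end{prop}

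\begin{proof}
The system will have one slow variable, whose growth rate is close to $\eps(f^\sigma-1)$ under the best gain. Optimality will be checked column by column against a linear function of the state, as in optimal control of positive systems with linear cost \cite{Ran}.

\emph{Step 1: notation.} Scale $f$ so that $\beta_{\T_1}(f)<1<\beta_{\T_2}(f)$. Replace each factor $Q_{\theta,\tau}$ by $Q_{\theta,\tau}+cQ_{\theta,0}$. This changes $f$ by $O(c)$ uniformly. So, for small $c,\eta>0$, the new probe, still called $f$, satisfies
\begin{equation}\label{ebeta}
\beta_{\T_1}(f)+3\eta<1<\beta_{\T_2}(f)-3\eta .
\end{equation}
Index all occurrences of these factors by a finite set $\cJ$, with $0\notin\cJ$. Factor $j$ has parameters $\theta_j,\tau_j$. Let $j^+$ be the next factor to its right in the same product, and $j^+=0$ if there is none. Let $\lambda_j$ be the coefficient of that product if $j$ is its leftmost factor, and $\lambda_j=0$ otherwise. Put
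\[ a_j=1/\max\{\mu,\theta_j\},\qquad g_j=c+(1-\tau_ja_j)_+, \]
\[ q_0=1,\qquad q_j=(Q_{\theta_j,\tau_j}+cQ_{\theta_j,0})q_{j^+}. \]
On both time scales the $q_j$ lie between two positive constants, and by \eqref{eq}
\begin{equation}\label{eqj}
f=\sum_{j\in\cJ}\lambda_jq_j,\qquad q_j^\Delta=a_jq_j^\sigma-g_jq_{j^+}^\sigma .
\end{equation}

\emph{Step 2: the system.} Take states $x_0$, $x_j$ and inputs $u_j,v_j,w_j$, $j\in\cJ$, and abbreviate
\[ y_j=(1+c)x_j+\tau_ju_j+v_j,\qquad \pi_j=\tau_ju_j+v_j+w_j . \]
For constants $N>0$ and $0<\eps\le1/H$, to be chosen later, consider
\begin{equation}\label{eplant}
\begin{aligned}
x_j^\Delta&=u_j+\eps\lambda_jx_0+\sum_{i^+=j}y_i,\qquad j\in\cJ,\\
x_0^\Delta&=-\eps x_0+\sum_{i^+=0}y_i+N\sum_{i\in\cJ}\pi_i .
\end{aligned}
\end{equation}
Call a gain \emph{admissible} if the closed loop is positive and, almost everywhere, the gain turns each of the expressions
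\begin{equation}\label{econs}
x_j+\theta_ju_j,\qquad v_j,\qquad w_j,\qquad y_j-cx_j,\qquad \pi_j
\end{equation}
into a linear form in $x$ with nonnegative coefficients. As forms in the states and inputs, these expressions have nonnegative coefficients. So do the right-hand sides of \eqref{eplant}, except for the term $-\eps x_0$. By Proposition~\ref{pConstr} it is enough to show that some admissible gain is stabilizing on $\T_1$ and none is on $\T_2$.

The feedback
\begin{equation}\label{egain}
u_j=-a_jx_j,\qquad v_j=(\tau_ja_j-1)_+x_j,\qquad w_j=\min\{\tau_ja_j,1\}x_j
\end{equation}
gives $y_j=g_jx_j$ and $\pi_j=0$. It is admissible and depends continuously on $\mu(t)$. Let $F_*$ be its closed-loop matrix.

\emph{Step 3: optimality of \eqref{egain}.} Let $F$ be the closed-loop matrix of any admissible gain. We claim that, for almost every $t$, every positive row vector $p$ with
\begin{equation}\label{eN}
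Np_0\ge p_j+\tau_jp_{j^+},\qquad j\in\cJ,
\end{equation}
satisfies $pF(t)\ge pF_*(t)$.

To compare the $k$th entries, evaluate all the inputs at the $k$th unit vector. For $j\ne k$, \eqref{econs} gives $u_j\ge0$ and $0\le y_j\le\pi_j$. For $k=0$ this proves the claim, since all these quantities vanish under \eqref{egain}.

Let $k\in\cJ$ and $d=\sum_{i^+=k}y_i$, so that $0\le d\le\sum_i\pi_i$. We have $F_{kk}=u_k+d\ge-1/\theta_k$ and $1+\mu F_{kk}\ge0$. Hence $u_k\ge-a_k-d$. Next, \eqref{econs} gives $y_k\ge c+(1+\tau_ku_k)_+\ge g_k-\tau_kd$. Therefore
\[ (pF)_k\ge-a_kp_k+g_kp_{k^+}+d\,(Np_0-p_k-\tau_kp_{k^+})\ge(pF_*)_k . \]

\emph{Step 4: growth and decay.} Define $n_0=0$ and $n_j=n_{j^+}+1$. For each of the two values $\rho=1\pm\delta$, where $0<\delta<1$, put
\[ p_j=\rho^{n_j}q_j\quad(j\in\cJ\cup\{0\}),\qquad r=\sum_{j\in\cJ}\lambda_jp_j^\sigma-1 . \]
Choose $\delta$ so small that $|r-(f^\sigma-1)|\le\eta$, and then $N$ so large that \eqref{eN} holds at all times. Finally choose $\eps$ so small that
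\[ \eps|r|p_j\le\delta c\,p_{j^+}^\sigma,\qquad \eps H|r|\le\tfrac12,\qquad \eps Hr^2\le\eta . \]
All this can be done for both values of $\rho$ and both time scales at once. By \eqref{eqj},
\[ (p^\Delta+p^\sigma F_*)x=\eps rx_0+(1-\rho)\sum_{j\in\cJ}g_jp_{j^+}^\sigma x_j . \]
For $x\ge0$ this is at most $\eps r\,px$ if $\rho=1+\delta$, and at least $\eps r\,px$ if $\rho=1-\delta$. Let $V=px$ along a nonnegative closed-loop trajectory. It is comparable with $\|x\|$, and $V^\Delta=(p^\Delta+p^\sigma F)x$.

On $\T_1$ take $F=F_*$ and $\rho=1+\delta$. Then $V^\Delta\le\eps rV$. Variation of constants and \eqref{eexp} give
\[ V(t)\le V(t_0)\exp\Big(\eps\int_{t_0}^t(f^\sigma-1+\eta)\,\Delta s\Big). \]
By \eqref{ebeta} the integral is at most $\mathrm{const}-\eta(t-t_0)$. As nonnegative vectors span the state space, the closed loop is uniformly exponentially stable.

On $\T_2$ take any admissible gain and $\rho=1-\delta$. By Step 3, $V^\Delta\ge\eps rV$, so
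\[ V(t)\ge V(t_0)\exp\Big(\eps\int_{t_0}^t(f^\sigma-1-2\eta)\,\Delta s\Big). \]
By \eqref{ebeta} these integrals are not bounded above over $t_0\le t$. Thus $\Phi_F$ is unbounded.
\end{proof}

Next we express upper means through invariant measures. Let $\cM(\T)$ be the set of translation-invariant Borel probability measures on $\cH(\T)$. It is nonempty and weakly-$*$ compact. For a probe $f$ put
\[ \hat f(\omega)=f_\omega(\sigma_\omega(0)),\qquad \bar f(\omega)=\int_0^1\hat f(\omega-s)\,ds=\int_0^1 f_\omega(\sigma_\omega(s))\,ds. \]

\begin{prop}\label{pMeas}
The function $\hat f$ is Borel and $\bar f$ is continuous on $\Omega$. With $\nu(f):=\int\hat f\,d\nu=\int\bar f\,d\nu$ we have $\beta_\T(f)=\max\{\nu(f):\nu\in\cM(\T)\}$.
\end{prop}

\begin{proof}
If $\omega_n\to\omega$, $t_n\in\omega_n$ and $t_n\to t$, then $f_{\omega_n}(t_n)\to f_\omega(t)$. This follows by induction on the number of factors. Indeed, write \eqref{eQ} as a Lebesgue integral. The integrands converge almost everywhere by \eqref{econv} and Lemma~A, and are dominated by a multiple of $e^{-s/H}$.

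Since $\omega\mapsto\sigma_\omega(0)$ is upper semicontinuous, $\hat f$ is Borel. Continuity of $\bar f$ follows from \eqref{econv} and dominated convergence.

The last formula is standard in ergodic optimization \cite{Jen}. Means of $\hat f$ and $\bar f$ over an orbit segment of length $L$ differ by $O(1/L)$. Those of $\bar f$ have the same supremum over the translates of $\T$ as over $\cH(\T)$, and integrating them gives $\nu(f)\le\beta_\T(f)$. Equality holds for a weak-$*$ limit point of the uniform measures on nearly maximizing segments.
\end{proof}

\begin{prop}\label{pSep}
Let $\nu_1\in\cM(\T_1)$, $\nu_2\in\cM(\T_2)$ and $\nu_1(f)=\nu_2(f)$ for every probe $f$. Then $\cH(\T_1)\cap\cH(\T_2)\ne\emptyset$.
\end{prop}

\begin{proof}
Fix $\omega\in\Omega$ and $\theta\in(0,H]$, and let $t_0=\sigma_\omega(0)$. We mark points of $\omega$ at random. Each right-scattered point $s$ is marked, independently, with probability $\min\{1,\mu(s)/\theta\}$. We also mark the points of $\omega$ hit by an independent Poisson process of rate $1/\theta$ on $\R$. Let $s_1<s_2<\dots$ be the marks in $[t_0,\infty)$, and let $\ell_i=\max\{\mu(s_i),\theta\}$.

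By \eqref{eprod}, for $t\le s$ in $\omega$ the probability that $[t,s)$ has no mark is $e_{-a}(s,t)$. So the probability measure in \eqref{eQ} is the law of the first mark in $[t,\infty)$. Given $s_1,\dots,s_i$, the later marks are distributed as a fresh marking of $[\sigma(s_i),\infty)$. Hence
\begin{equation}\label{emom}
(Q_{\theta,\tau_1}\cdots Q_{\theta,\tau_k}1)(t_0)=\E_\omega\prod_{i=1}^k(\ell_i-\tau_i)_+ .
\end{equation}

For $t\in\omega$, $t\ge t_0$, let $Z(t)=\sum_{s_i<t}\ell_i$. This process is nondecreasing, has independent increments, and
\[ \E_\omega Z(t)=\int_{t_0}^t\ell a\,\Delta s=t-t_0 . \]
A step of length $\mu\ge\theta$ adds nothing to its variance, and a shorter one adds at most $\theta\mu$. The Poisson marks add $\theta$ times the Lebesgue measure of $\omega\cap[t_0,t)$. So the variance is at most $\theta(t-t_0)$. By Kolmogorov's inequality, $Z(t)-(t-t_0)\to0$ in probability as $\theta\to0$, uniformly on bounded sets. The values of $Z$ are exactly the partial sums of $(\ell_i)$. Consequently
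\[ \Lambda_\theta:=(-\infty,0]\cup\{\ell_1,\ \ell_1+\ell_2,\ \dots\} \]
converges in probability, in $\Omega$, to $\omega^+:=(-\infty,0]\cup(\omega-t_0)$.

Let $\varphi\in C(\Omega)$. For fixed $\theta$, $\varphi(\Lambda_\theta)$ is a continuous function of $(\ell_i)\in[\theta,H]^\N$. The functions $(\,\cdot-\tau)_+$, $\tau\ge0$, span all continuous piecewise linear functions on $[\theta,H]$. So the products in \eqref{emom} span a dense subspace of $C([\theta,H]^\N)$. Thus $\omega\mapsto\E_\omega\varphi(\Lambda_\theta)$ is a uniform limit of linear combinations of functions $\hat f$, and has the same integral with respect to $\nu_1$ and $\nu_2$. Letting $\theta\to0$, we see that $\omega^+$ has the same law under $\nu_1$ and $\nu_2$.

This law is concentrated on each of the compact sets
\[ \{(-\infty,0]\cup\omega:\ \omega\in\cH(\T_i),\ 0\in\omega\},\qquad i=1,2, \]
so they intersect. Hence some $\omega_1\in\cH(\T_1)$ and $\omega_2\in\cH(\T_2)$ coincide on $[0,\infty)$. Any limit point of $\omega_1-s$ as $s\to+\infty$ lies in both hulls.
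\end{proof}

We are ready for the main result.

\begin{theorem}\label{thMain}
Let $\T_1$ and $\T_2$ be time scales with bounded graininess and disjoint hulls. Then there is a system \eqref{sys}, positive on both, that belongs to exactly one of the sets $\cP(\T_1)$, $\cP(\T_2)$. On one time scale it is positively stabilized by a gain that is a continuous function of the graininess, and on the other by no bounded measurable gain.
\end{theorem}

\begin{proof}
By Proposition~\ref{pReal} it is enough to find a probe with different upper means on $\T_1$ and $\T_2$. Suppose there is none. Choose probes $f_1,f_2,\dots$ such that the $\bar f_n$ are dense in $\{\bar f: f\text{ is a probe}\}\subset C(\Omega)$. Let $M_i^0=\cM(\T_i)$, and let $M_i^n$ be the set of maximizers of $\nu(f_n)$ over $M_i^{n-1}$. These sets are nonempty and compact. Put $b_i^n(f)=\max\{\nu(f):\nu\in M_i^n\}$. Then
\[ b_i^n(f)=\lim_{\kappa\downarrow0}\frac{b_i^{n-1}(f_n+\kappa f)-b_i^{n-1}(f_n)}{\kappa}. \]
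Indeed, the quotient lies between $b_i^n(f)$ and $\nu_\kappa(f)$, where $\nu_\kappa$ maximizes $\nu(f_n+\kappa f)$ over $M_i^{n-1}$, and all limit points of $\nu_\kappa$ belong to $M_i^n$.

By Proposition~\ref{pMeas}, $b_1^0=b_2^0$ on probes. Since $f_n+\kappa f$ is a probe, induction gives $b_1^n=b_2^n$ for all $n$. Take $\nu_i\in\bigcap_nM_i^n$. Then $\nu_1(f_n)=b_1^{n-1}(f_n)=\nu_2(f_n)$ for all $n$, so $\nu_1$ and $\nu_2$ agree on all probes. By Proposition~\ref{pSep} the hulls intersect, a contradiction.
\end{proof}

\begin{corr}\label{cRec}
Let $\T_1$ and $\T_2$ be recurrent time scales with bounded graininess. Then $\cP(\T_1)=\cP(\T_2)$ if and only if $\cH(\T_1)=\cH(\T_2)$. If one of them is periodic, this means that they are translates of each other.
\end{corr}

\begin{proof}
Necessity follows from Theorem~\ref{thMain}, because different hulls of recurrent time scales are disjoint. Sufficiency follows from Proposition~\ref{pHull}.
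\end{proof}

\begin{corr}\label{cConst}
Let $h=\bar\mu_\T\in(0,+\infty)$. Then $\cP(\T)=\cP_c(\T)$ if and only if $h\Z\in\cH(\T)$.
\end{corr}

\begin{proof}
By Theorem~\ref{thKnown} and Proposition~\ref{pAver}, $\cP_c(\T)=\cP_c(h\Z)=\cP(h\Z)$. If this set equals $\cP(\T)$, then by Theorem~\ref{thMain} the hull of $\T$ contains a translate of $h\Z$, hence $h\Z$ itself. Conversely, if $h\Z\in\cH(\T)$, then $\cP(\T)\subset\cP(h\Z)$ by Proposition~\ref{pHull}.
\end{proof}

\begin{rem}
For $\bar\mu_\T=0$ we have $\T=\R$, and $\cP(\R)=\cP_c(\R)$ by Proposition~\ref{pAver}. So constant gains lose nothing precisely on $\R$ and on the time scales that contain arbitrarily long pieces arbitrarily close to a translate of $\bar\mu_\T\Z$. For a given $\bar\mu_\T$ all the latter have the same set $\cP(\T)$, although their hulls may differ. Hence recurrence cannot be omitted in Corollary~\ref{cRec}.
\end{rem}

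\section{Comparison of periodic time scales}

Call a time scale \emph{discrete periodic} if it is periodic and has finitely many points in a period. For such time scales, Propositions~\ref{pHull} and \ref{pAver} account for all inclusions.

\begin{theorem}\label{thOrder}
Let $\T_1$ and $\T_2$ be discrete periodic. Then $\cP(\T_2)\subset\cP(\T_1)$ if and only if $\T_1$ is a translate of $\T_2$ or $\bar\mu_{\T_1}\le\underline\mu_{\T_2}$. In all other cases $\cP(\T_2)\setminus\cP(\T_1)$ contains a system that is positive on both time scales.
\end{theorem}

\begin{proof}
Sufficiency follows from the two propositions just mentioned.

Necessity. Number the points of each time scale increasingly by integers. Let $\xi_i$ and $\zeta_i$ be the graininess at the $i$th point of $\T_1$ and $\T_2$, respectively. Assume that $\zeta$ is not a shift of $\xi$ and that $M:=\max\xi>\min\zeta$.

For a sequence $z$ of steps, \eqref{eQ} expresses $(Q_{\theta,\tau}f)(i)$ as a nonnegative combination of the values $f(k+1)$, $k\ge i$. The coefficient of $f(k+1)$ is positive if and only if $z_i,\dots,z_{k-1}<\theta$ and $\max\{z_k,\theta\}>\tau$. We then say that the operator allows the move $i\to k+1$.

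Take $\theta_0>0$ smaller than all steps of both time scales. For each value $h$ of $\xi$ or $\zeta$ take $h'\in(\theta_0,h)$ such that no step length lies in $[h',h)$. We use four kinds of operators:
\begin{itemize}
\item $S=Q_{\theta_0,0}$ allows only $i\to i+1$;
\item $T_h=Q_{\theta_0,h'}$ allows only $i\to i+1$, and does so exactly when $z_i\ge h$;
\item $J_h=Q_{h',h'}$ allows only $i\to1+\min\{k\ge i:z_k\ge h\}$;
\item $G_h=Q_{h',0}$ allows exactly the moves $i\to k+1$ with $k\geq i$ and $z_i,\dots,z_{k-1}<h$.
\end{itemize}
For a word $W$ in these operators, $(W1)(i)>0$ if and only if $W$, read from the left, has a path of allowed moves from $i$. It is enough to find a word that has a path in $\xi$ and none in $\zeta$. For then $\beta_{\T_2}(W1)=0<\beta_{\T_1}(W1)$, and Proposition~\ref{pReal} applies with the time scales interchanged.

Let $\hat\zeta_i=\min\{\zeta_i,M\}$. Call a word \emph{low} if all its indices $h$ are at most $M$. A low word has the same paths in $\zeta$ and in $\hat\zeta$.

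\emph{Case 1: $\hat\zeta$ is not a shift of $\xi$.} Let $q$ be the least period of $\hat\zeta$. We first find a synchronizing word, in the sense of automata theory \cite{Vol}. Consider words in $S$ and the $J_h$, where $h$ is a value of $\hat\zeta$. They act as everywhere defined maps of $\Z$, both for $\xi$ and for $\hat\zeta$. For $\hat\zeta$ these maps are nondecreasing and commute with the shift by $q$.

Call $d\ge0$ \emph{collapsible} if one of the latter maps identifies some pair $i,i+d$. By prefixing a power of $S$ we can then identify any given pair at distance $d$. The number $q$ is not collapsible. Let $d\geq1$ be the least number that is not. Then $J_h(i+d)-J_h(i)$ is not collapsible either, so it is at least $d$. But
\[ \sum_{i=0}^{q-1}\big(J_h(i+d)-J_h(i)\big)=\sum_{i=0}^{d-1}\big(J_h(i+q)-J_h(i)\big)=dq . \]
So $J_h(i+d)=J_h(i)+d$ for all $i$ and $h$. As $\hat\zeta_i\ge h$ is equivalent to $J_h(i)=i+1$, the sequence $\hat\zeta$ has period $d$, and $d=q$. Thus $q-1$ is collapsible. By monotonicity, some low word $W_0$ maps $\{0,\dots,q-1\}$ to a single point $j$, and so maps $\Z$ into $j+q\Z$. Let $i$ be the end of a path of $W_0$ in $\xi$.

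Write $k\preceq l$ if every low word with a path from $k$ in $\xi$ has a path from $l$ in $\hat\zeta$. If $i\preceq j$ fails because of a word $W_1$, then $W_0W_1$ is the word we need. Suppose that $i\preceq j$. Using $S$ and periodicity we get $i+n\preceq j+n$ for all $n\in\Z$. Using the $T_h$ we get $\xi_{i+n}\le\hat\zeta_{j+n}$ for all $n$. As $\hat\zeta$ is not a shift of $\xi$, the inequality is strict for some $n$.

For this $n$ and $h=\hat\zeta_{j+n}$, the operator $G_h$ allows $i+n\to i+n+2$ in $\xi$, while from $j+n$ in $\hat\zeta$ it allows only the move to $j+n+1$. Hence $i+n+2\preceq j+n+1$, and so $i+1\preceq j$. Repeating the argument gives $i+k\preceq j$ for all $k\ge0$. Then $\xi_{i+k+n}\le\hat\zeta_{j+n}$ for all $k\geq0$ and all $n$. This means that $M\le\min\zeta$, a contradiction.

\emph{Case 2: $\hat\zeta$ is a shift of $\xi$.} Renumber the points so that $\hat\zeta=\xi$ and $\xi_{-1}<M$, which is possible since $\min\zeta<M$. As $\zeta\ne\xi$, we have $M':=\max\zeta>M$. Let $p$ be the least period of $\xi$ and let $q$ be a period of $\zeta$. Then $p$ divides $q$.

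The word $U=T_{\xi_0}\cdots T_{\xi_{q-1}}$ has a path from $j$, in either sequence, if and only if $\xi_{j+n}\ge\xi_n$ for all $n$. Summing over a period shows that this forces equality, that is, $j\in p\Z$. The path ends at $j+q$. Let
\[ W=(UG_{M'})^qU . \]
In $\xi$ the operator $G_{M'}$ allows every forward move, so $W$ has a path.

Suppose $W$ has a path in $\zeta$. Each move $j\to j'$ made by $G_{M'}$ ends in $p\Z$, so $\zeta_{j'-1}<M$. Hence all the steps $\zeta_j,\dots,\zeta_{j'-1}$ that it crosses are shorter than $M'$. The word $U$ does not change the position modulo $q$. So the $q$ moves of $G_{M'}$ together cross every step of a period of $\zeta$, including one of length $M'$. This is a contradiction.
\end{proof}

\begin{rem}
Let $\T$ be discrete periodic and nonhomogeneous. Shrink it by a factor in $(\underline\mu_\T/\bar\mu_\T,1)$, or add finitely many points per period while leaving some step longer than $\underline\mu_\T$. By Theorem~\ref{thOrder}, either change destroys positive stabilizability of some system. So the effect seen in Example~\ref{ex1} is the rule.
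\end{rem}

The systems constructed above have many inputs. The single-input systems considered in \cite{Bar} would not be enough.

\begin{prop}\label{pSingle}
Let $\T$ be discrete periodic with two step lengths. Then $\cP(\T)$ and $\cP(-\T)$ contain the same single-input systems.
\end{prop}

\begin{proof}
Let $h_1,h_2$ be the step lengths and let $(A,b)$ be positive. If $b\ne0$, the condition $I+h(A+bK)\ge0$ is equivalent to $K\ge\alpha(h)$ for a finite row vector $\alpha(h)$, as in \cite{Bar}. If $b=0$, put $\alpha(h)=0$. In both cases $P_i=I+h_i(A+b\alpha(h_i))$ is the least possible closed-loop transition over a step $h_i$. So $(A,b)\in\cP(\T)$ if and only if the product of the $P_i$ over a period has spectral radius less than $1$. For $-\T$ the product is taken in the reverse order.

Put $F=A+b\alpha(h_1)$, $c=\alpha(h_2)-\alpha(h_1)$ and $R=bc$. Both $P_i$ are linear combinations of $I$, $F$ and $R$. Since
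\[ \operatorname{tr}(F^{i_1}R\cdots F^{i_k}R)=\prod_{l=1}^k cF^{i_l}b, \]
reversing a word in $F$ and $R$ does not change its trace. Thus all powers of the two products have equal traces, and the products have the same spectrum.
\end{proof}

For the periodic steps $1,1,2,1,2,2$, the time scale $-\T$ is not a translate of $\T$. By Theorem~\ref{thOrder} neither of $\cP(\T)$ and $\cP(-\T)$ contains the other, but no single-input system shows this.

\section{Conclusion}

Once the gain may vary in time, positive stabilizability becomes a complete invariant of the hull for recurrent time scales with bounded graininess. Gains that use only the length of the coming step already produce this effect. Among discrete periodic time scales, a finer one need not be better: apart from translation, inclusion requires that all its steps be at most the shortest step of the other. We have not determined whether this comparison extends to periodic time scales that are not discrete. It also remains open whether a fixed number of inputs, perhaps two, suffices in Theorem~\ref{thMain}.

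\section*{Appendix}

\textbf{Linear equations with measurable coefficients}\\
The basic calculus on time scales can be found in \cite{BP}. We use the Lebesgue delta integral
\[ \int_{t_0}^tf(s)\,\Delta s=\int_{t_0}^tf(\fl{s})\,ds , \]
and ``almost everywhere'' refers to the corresponding measure on $\T$. Every right-scattered point is an atom of this measure. A locally Lipschitz function is delta differentiable almost everywhere and is the integral of its derivative \cite{CV}. For such functions $(fg)^\Delta=f^\Delta g+f^\sigma g^\Delta$ almost everywhere.

For bounded measurable $F$, the matrix $\Phi_F(\cdot,t_0)$ is the unique forward solution of $X(t)=I+\int_{t_0}^tFX\,\Delta s$. Forward solutions and the variation of constants formula do not require regressivity. In the scalar case
\begin{equation}\label{eprod}
e_r(t,t_0)=\exp\Big(\int_{\T\cap[t_0,t)}r(s)\,ds\Big)\prod_{s\in\T\cap[t_0,t)}\big(1+\mu(s)r(s)\big),
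\end{equation}
where only right-scattered points contribute to the product. Since $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$, the condition $|\mu r|\le1/2$ implies
\begin{equation}\label{eexp}
\exp\int_{t_0}^t(r-\mu r^2)\,\Delta s\le e_r(t,t_0)\le\exp\int_{t_0}^tr\,\Delta s .
\end{equation}
The upper bound and $e_r\geq0$ hold whenever $1+\mu r\ge0$.

Let $\omega_n\to\omega$ in $\Omega$. A real $s$ that is not an endpoint of a gap of $\omega$ either lies inside a gap or is approached by $\omega$ from both sides. In both cases
\begin{equation}\label{econv}
\fl{s}_{\omega_n}\to\fl{s}_\omega,\qquad\sigma_{\omega_n}(s)\to\sigma_\omega(s).
\end{equation}
So \eqref{econv} holds for all but countably many $s$.

\begin{lemA}
Let $\omega_n\to\omega$, and let $F_n$ be uniformly bounded measurable matrix functions on $\omega_n$ with $F_n(\fl{\cdot}_{\omega_n})\to\tilde F$ weakly-$*$ in $L^\infty(\R)$. For $t\in\omega$ let $F(t)$ be $\tilde F(t)$ if $t$ is right-dense, and the mean of $\tilde F$ over $[t,\sigma(t)]$ otherwise. If $s_n\le t_n$ belong to $\omega_n$ and tend to $s$ and $t$, then $\Phi_{F_n}(t_n,s_n)\to\Phi_F(t,s)$.
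\end{lemA}

\begin{proof}
Extend $X_n=\Phi_{F_n}(\cdot,s_n)$ linearly over the gaps, and by $I$ to the left of $s_n$. For real $y\ge s_n$,
\[ X_n(y)=I+\int_{s_n}^yF_n(\fl{v}_{\omega_n})X_n(\fl{v}_{\omega_n})\,dv . \]
The $X_n$ are locally bounded and locally Lipschitz, uniformly in $n$. Let $X$ be a locally uniform limit of a subsequence. By \eqref{econv}, along this subsequence $X_n(\fl{\cdot}_{\omega_n})\to X(\fl{\cdot}_\omega)$ locally in $L^1$. Hence
\[ X(y)=I+\int_s^y\tilde F(v)X(\fl{v}_\omega)\,dv ,\qquad y\ge s. \]
On $\omega$ this is the equation defining $\Phi_F(\cdot,s)$, and the claim follows from uniqueness.
\end{proof}

\end{document}
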